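\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm,xspace,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\an}[1]{\|\,|#1|\,\|}
\DeclareMathOperator{\trim}{trim}
\DeclareMathOperator{\vv}{v}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\algo}{\textsc{MSH-PCA}\xspace}
\newcommand{\hold}{\textsc{Hold}\xspace}

\title{Single Pass PCA of Matrix Products Beyond Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the memory needed to approximate $A^TB$ in spectral norm, and hence to compute its PCA, in one pass over the entries of two nonnegative matrices given in arbitrary order. For error $\eps\|A\|\|B\|$, the best existing method stores a linear sketch of $n\tilde r/\eps^2$ numbers, where $n$ is the number of columns and $\tilde r$ is the larger of the stable ranks $r_A,r_B$. We show that the optimal memory is $(n+r_Ar_B)/\eps^2$, which can be smaller by a factor of order $n$. The algorithm has to be nonlinear: any method that supports deletions needs $n\tilde r/\eps^2$ bits, even on $0/1$ matrices. A second pass removes the stable ranks altogether and gives $n/\eps^2$. For matrices with arbitrary signs, our one-pass algorithm never needs more memory than the linear sketch bound, up to logarithmic factors, and for sparse rows it has no polynomial dependence on either dimension.
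\end{abstract}

\section{Introduction}\label{intro}
Let $A$ and $B$ be $d\times n$ matrices whose nonzero entries pass by once, in an order that we do not control. We want the top singular directions of $A^TB$. Wu, Bhojanapalli, Sanghavi and Dimakis~\cite{WBSD} posed this problem with co-occurrence data as the leading example. There the rows are users, the columns of $A$ are queries, the columns of $B$ are ads, and $A^TB$ counts the users shared by each query and ad. Such data are nonnegative, as are bag-of-words matrices and adjacency matrices. Moreover, $d$ may be so large that we cannot afford even one number per row.

The thesis of~\cite{WBSD} is that a sketch should be accompanied by nonlinear summary information. Their algorithm SMP-PCA keeps the column norms and uses them to rescale a Johnson--Lindenstrauss sketch. The benefit was shown experimentally, while the analysis goes through the guarantee of Cohen, Nelson and Woodruff~\cite{CNW} for the plain sketch: $O(n\tilde r/\eps^2)$ numbers give spectral error $\eps\|A\|\|B\|$. Here $r_A=\|A\|_F^2/\|A\|^2$ is the stable rank and $\tilde r=\max\{r_A,r_B\}$. To our knowledge, this has remained the best bound independent of $d$ for entries in arbitrary order, also for nonnegative matrices. Later methods for matrix products either need each row to be available as a whole~\cite{COD,Luo,Daliri}, or have a size that can grow with $d$~\cite{BKKS}. Appendix~\ref{sec:related} discusses related work and the origin of the tools we use.

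This leaves three questions. Can nonlinear information reduce the memory by more than a constant factor? How much memory does co-occurrence data actually require? And what is lost by making one pass instead of two? Table~\ref{tab} answers all three.

\begin{table}[ht]
\centering
\caption{Optimal memory for spectral error $\eps\|A\|\|B\|$, up to logarithmic factors, when $d$ is large. The lower bounds are in Theorem~\ref{lower}. The first line is the worst case over all stable ranks, for $\eps\ge n^{-1/2}$.}\label{tab}
\medskip
\begin{tabular}{lcll}
\toprule
Input & Passes & Memory & Upper bound\\
\midrule
Nonnegative & 2 & $n/\eps^2$ & Theorem~\ref{twopass}\\
Nonnegative & 1 & $(n+r_Ar_B)/\eps^2$ & Corollary~\ref{cor}\\
Nonnegative with deletions, or signed & 1 & $n\tilde r/\eps^2$ & \cite{CNW}\\
\bottomrule
\end{tabular}
\end{table}

{\bf Contributions:}
\begin{itemize}
\item We give a one-pass algorithm \algo (Multilevel Sample-and-Hold PCA) that uses $\tO((n+r_Ar_B)/\eps^2)$ memory on nonnegative matrices and polylogarithmic time per entry. The dimension and the stable ranks are added instead of multiplied. For constant $\eps$, the memory is nearly linear in $n$ whenever $r_Ar_B\le n$. In this range the linear sketch can have size $n^{3/2}$ or even $n^2$. We make no assumption on sparsity, incoherence or spectral gaps.

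\item The main idea is to let the part of a row seen so far decide how much of the rest to keep. This loses the beginning of each row, and we remove the resulting bias with a telescoping sum over random subsets of rows. For arbitrary signs the same idea gives memory $\tO((s\tilde r+\tilde r^2)/\eps^2)$, where $s\le n$ bounds the number of nonzeros in a row (Theorem~\ref{main}).

\item We prove that the bound for nonnegative matrices is optimal simultaneously in $n$, $r_A$, $r_B$ and $\eps$. We also prove that algorithms supporting deletions, and in particular linear sketches of logarithmic precision, gain nothing from nonnegativity (Theorem~\ref{lower}). Thus nonlinear information can save a factor of order $n$.

\item We give a two-pass algorithm with memory $\tO(n/\eps^2)$ for all nonnegative matrices (Theorem~\ref{twopass}). The term $r_Ar_B/\eps^2$ is therefore the price of a single pass.
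\end{itemize}

\section{Problem setting and algorithms}\label{algorithms}
The inputs $A$ and $B$ have $d$ rows, at most $n$ columns, and integer entries of magnitude at most $W$. Each nonzero entry arrives exactly once, together with its position. This is also the setting in which the column norms of~\cite{WBSD} can be computed in one pass. The order is arbitrary but does not depend on the random choices of the algorithm. For ordinary PCA, where $A=B$, each entry is fed to the algorithm once in each role.

{\bf Notations.}
We write $a_t$ and $b_t$ for the $t$-th rows of $A$ and $B$, viewed as column vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The matrix $|A|$ holds the absolute values of the entries of $A$, and $X_r$ is a best rank-$r$ approximation of $X$. Our bounds use the quantity
\[
L_A=\Big(\sum_t\|a_t\|_1^2\Big)^{1/2}.
\]
It is the norm of $|A|$ applied to the all-ones vector, so
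\begin{equation}\label{norms}
\|A\|_F\le L_A\le\sqrt n\,\an{A}\le\sqrt n\,\|A\|_F .
\end{equation}
Let $N$ be the largest of $n$, $d$, $W$ and a sufficiently large absolute constant, and let $\Lambda=\ln N$. A word has $O(\Lambda)$ bits. The symbol $\lesssim$ hides absolute constants, $C$ is an absolute constant that may change between occurrences, and $\tO$ hides powers of $\Lambda$.

\subsection{\algo}
The algorithm takes a memory budget $m\ge1$. We assume $m\le nd$, since otherwise the input can be stored, and we assume $A,B\ne0$. It has three steps: 1) summarize the rows at several resolutions in one pass; 2) combine the summaries into an estimate $\Mh$ of $A^TB$; 3) extract a low rank approximation. Algorithm~\ref{alg:main} is written in terms of thresholds $\gamma_A,\delta_A,\gamma_B,\delta_B,\tau$. Appendix~\ref{app:param} shows how the algorithm finds them itself.

\begin{algorithm}[ht]
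\caption{$\hold(\gamma,\delta)$ for one vector $x$, with $0<\gamma\le\delta$}\label{alg:hold}
\begin{algorithmic}[1]
\STATE Start in the idle state, which uses no memory.
\FOR{each arriving nonzero coordinate $x_i=w$}
\STATE If idle, become active with probability $\min\{1,w^2/\gamma^2\}$. On becoming active set $c=\delta$ and $z=0$.
\IF{active}
\STATE Update $c\leftarrow c+|w|$ and $z\leftarrow z+w^2$.
\STATE With probability $q=\min\{1,\ w^2/\gamma^2+|w|c/\delta^2\}$, store $(i,w,q)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\algo: Multilevel Sample-and-Hold PCA}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $J=\lceil6\log_2N\rceil$ and $k=2\lceil10\Lambda\rceil$. Draw a $k$-wise independent function $h:[d]\to\{0,\dots,J\}$ with $\Prob[h(t)\ge j]=2^{-j}$.
\STATE In one pass, for each $t$ and $0\le j\le h(t)$, run $\hold(2^{-j/2}\gamma_A,2^{-j/2}\delta_A)$ on $a_t$ and $\hold(2^{-j/2}\gamma_B,2^{-j/2}\delta_B)$ on $b_t$. All runs use independent coins.
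\STATE Form $\Mh=\Mh_\tau$ by Eqs.~(\ref{Y}) and~(\ref{Mtau}).
\STATE {\bfseries Output:} $\Mh$ in factored form and, for any desired $r$, its top $r$ singular triples.
\end{algorithmic}
\end{algorithm}

{\bf Step 1: Summarize the rows in one pass.}
Algorithm~\ref{alg:hold} ignores a row until one of its entries wins a lottery. From then on it tracks the $\ell_1$ and $\ell_2$ norms of the rest of the row, and it keeps entries more readily as the $\ell_1$ norm grows. Only active rows occupy memory. The number $q$ is recorded through the integer $c-\delta$, so each stored entry takes $O(1)$ words.

We read two vectors off the summary. The \emph{estimate} $\hat x$ has value $w/q$ at each stored coordinate and is zero elsewhere. The \emph{proxy} $\bar x$ is given by one of two rules.
\begin{itemize}
\item {\bf Rule I} (intended for nonnegative data): $\bar x$ consists of the stored entries with $q=1$.
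\item {\bf Rule II} (intended for signed data): $\bar x=\hat x$ if the final value of $z$ is at least $\delta^2$, and $\bar x=0$ otherwise.
\end{itemize}
A run that stays idle has $\hat x=\bar x=0$. We denote the results for row $t$ at level $j$ by $\hat a_{t,j},\bar a_{t,j},\hat b_{t,j},\bar b_{t,j}$. Level $j$ sees a $2^{-j}$ fraction of the rows and resolves them $2^{j/2}$ times more finely, so every level has the same memory bound.

{\bf Step 2: Estimate $A^TB$ by a trimmed telescoping sum.}
The error of $\hat x$ has norm about $\delta$, but its size in any fixed direction is only about $\gamma$. The proxy is also within about $\delta$ of $x$, and the matrix of all proxies has a controlled spectral norm. To use both properties, we multiply an estimate only by a proxy:
\begin{equation}\label{Y}
Y_{t,j}=\hat a_{t,j}\bar b_{t,j}^T+\bar a_{t,j}\hat b_{t,j}^T-\bar a_{t,j}\bar b_{t,j}^T .
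\end{equation}
This is a biased estimate of $a_tb_t^T$, because the beginning of the row was missed. At level $J$ nothing is missed, so $Y_{t,J}=a_tb_t^T$. Level $j$ can therefore be used to estimate the difference between two consecutive resolutions. Let $\trim_\tau(X)$ be the matrix obtained by deleting from the SVD of $X$ all terms with singular value above $\tau$. We set
\begin{equation}\label{Mtau}
Z_{t,j}=2^j\,\ind[h(t)\ge j]\,(Y_{t,j}-Y_{t,j-1}),\qquad
\Mh_\tau=\sum_tY_{t,0}+\sum_{j=1}^J\sum_t\trim_\tau(Z_{t,j}).
\end{equation}
Without trimming, this sum is unbiased but heavy-tailed. Trimming makes its error depend only on second moments.

{\bf Step 3: Compute a low rank approximation.}
Each summand in Eq.~(\ref{Mtau}) has rank at most four, with singular vectors supported on stored coordinates. Hence $\Mh=U^TV$, where $U$ and $V$ have $\tO(m)$ nonzero entries. Its top singular triples are computed from these factors, with no further access to the data.

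\section{Analysis}\label{sec:analysis}
Our main result bounds the error of \algo for every input and every budget. Apart from logarithms, it involves neither $n$ nor $d$.

\begin{theorem}\label{main}
\algo makes one pass and uses $O(m\Lambda^3)$ words. Each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(i)] With Rule I,
\begin{equation}\label{bound1}
\|\Mh-A^TB\|\lesssim\Lambda^3\,\frac{L_A\an{B}+\an{A}L_B+\|A\|_F\|B\|_F}{\sqrt m}.
\end{equation}
\item[(ii)] With Rule II, and given a number $\bar r$ with $\tilde r\le\bar r\le n$,
\begin{equation}\label{bound2}
\|\Mh-A^TB\|\lesssim\Lambda^3\,\frac{L_A\|B\|+\|A\|L_B+\bar r\,\|A\|\|B\|}{\sqrt m}.
\end{equation}
\end{enumerate}
\end{theorem}

For nonnegative $A$, Eq.~(\ref{norms}) gives $L_A\le\sqrt n\|A\|$. Also, Weyl's inequality gives $\|A^TB-\Mh_r\|\le\sigma_{r+1}(A^TB)+2\|\Mh-A^TB\|$. Part (i) therefore implies the following.

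\begin{corollary}\label{cor}
If $A$ and $B$ are nonnegative, one pass with $\tO((n+r_Ar_B)/\eps^2)$ words yields, with probability at least $0.9$, a matrix $\Mh$ such that $\|\Mh-A^TB\|\le\eps\|A\|\|B\|$ and
\[
\|A^TB-\Mh_r\|\le\sigma_{r+1}(A^TB)+2\eps\|A\|\|B\|\qquad\text{for all }r.
\]
\end{corollary}

A second pass, described in Appendix~\ref{app:second}, removes the last term of Eq.~(\ref{bound1}).

\begin{theorem}\label{twopass}
Let $m\ge n$. Two passes with $\tO(m)$ words yield, with probability at least $0.9$, a matrix $\Mh$ in sparse factored form such that
\[
\|\Mh-A^TB\|\lesssim\Lambda^4\,\frac{L_A\an{B}+\an{A}L_B}{\sqrt m}.
\]
In particular, $\tO(n/\eps^2)$ words give error $\eps\|A\|\|B\|$ for all nonnegative $A$ and $B$.
\end{theorem}

These bounds cannot be improved. In the next theorem random bits are free, and the output is any function of the final memory state and the random bits.

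\begin{theorem}\label{lower}
Let $3\le R_A\le n$ and $1\le R_B\le R_A$ be integers, let $\eps$ be below a small absolute constant, and let $d\ge n^2/\eps^2$. Suppose that an algorithm approximates $A^TB$ to spectral error $\eps\|A\|\|B\|$ with probability at least $0.9$ whenever the final matrices satisfy $r_A\le R_A$ and $r_B\le R_B$.
\begin{enumerate}
\item[(i)] With one pass over $0/1$ matrices, it needs $\Omega((n+R_AR_B)/\eps^2)$ bits.
\item[(ii)] With one pass over $0/1$ matrices in which an inserted entry may later be deleted, it needs $\Omega(nR_A/\eps^2)$ bits, even if $B$ is a single column. The same holds without deletions for entries in $\{0,\pm1\}$.
\item[(iii)] With any number of passes over $0/1$ matrices, it needs $\Omega(n/\eps^2)$ bits if $R_A=R_B=n$ and $\eps\ge n^{-1/2}$.
\end{enumerate}
In (i) and (ii) the hard products have rank at most one, so these bounds also apply to low rank approximation.
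\end{theorem}

{\bf Remark 1.} A linear sketch supports deletions. By Theorem~\ref{lower}(ii), a linear sketch with integer coefficients of size $N^{O(1)}$ needs $\Omega(n\tilde r/(\eps^2\Lambda))$ measurements on nonnegative inputs, however it is decoded. For constant $\eps$, this is about $n^{3/2}$ when $r_A=r_B=\sqrt n$, and about $n^2$ when $A$ is unrestricted and $B$ is a vector. In both cases \algo uses $\tO(n)$ words.

{\bf Remark 2.} The sample size of SMP-PCA is at least $n$ times $\|A\|_F^2\|B\|_F^2/\|A^TB\|_F^2$, and Remark~2 of~\cite{WBSD} asks about removing this dependence. For nonnegative matrices, Corollary~\ref{cor} gives relative error $\eta\|A^TB\|$ with memory
\[
\tO\left(\frac{n\|A\|^2\|B\|^2+\|A\|_F^2\|B\|_F^2}{\eta^2\|A^TB\|^2}\right).
\]
The Frobenius norms no longer multiply $n$. By Theorem~\ref{lower}(i) they cannot be dropped from the memory of a one-pass algorithm, and by Theorem~\ref{twopass} they can be dropped with two passes.

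{\bf Remark 3.} If each row satisfies $\|a_t\|_1^2\le s\|a_t\|^2$, for instance because it has at most $s$ nonzeros, then $L_A^2\le s\tilde r\|A\|^2$. When this holds for both matrices, Eq.~(\ref{bound2}) with $\bar r=\tilde r$ gives memory $\tO((s\tilde r+\tilde r^2)/\eps^2)$ for arbitrary signs. Since $s,\tilde r\le n$, this never exceeds the bound of~\cite{CNW} by more than logarithmic factors. Like two linear sketches, the one-pass summaries of $A$ and $B$ can be computed separately. They share only the function $h$.

{\bf Remark 4.} The proofs are in Appendix~\ref{proofs}. We first bound the error of a single run of \hold. We then show that the second moments of $Y_{t,j}-a_tb_t^T$ decay like $2^{-j}$, which exactly compensates for sampling the rows at rate $2^{-j}$. A concentration inequality for trimmed sums completes the argument.

{\bf Computation Complexity.} Each arriving entry costs $\tO(1)$ operations. Forming $\Mh$ requires SVDs of matrices of rank at most four and $\tO(1)$ runs of the power method on sparse factors. The total is $\tO(\mathrm{nnz}(A)+\mathrm{nnz}(B)+m)$ arithmetic operations. A rank-$r$ approximation of $\Mh$ whose spectral error is within a factor $1+\eta$ of optimal takes $O(\Lambda/\eta)$ steps of subspace iteration~\cite{MM}. Each step costs $\tO(mr+nr^2)$, and the extra space is $O(nr)$.

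\section{Conclusion}
For nonnegative matrices, the memory needed to approximate $A^TB$ in spectral norm is $n/\eps^2$ with two passes, $(n+r_Ar_B)/\eps^2$ with one pass, and $n\tilde r/\eps^2$ with one pass and deletions, all up to logarithmic factors. This confirms the proposal of~\cite{WBSD} that nonlinear summary information improves on sketching, with running row norms in place of column norms. Our results are theoretical. We have not optimized the logarithmic factors or run experiments. We also leave open the case in which an entry arrives as many separate positive increments.

\begin{thebibliography}{99}\small
\bibitem{AKL} D.~Achlioptas, Z.~Karnin, and E.~Liberty. Near-optimal entrywise sampling for data matrices. In \emph{NIPS}, 2013.
\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1), 1999.
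\bibitem{LELA} S.~Bhojanapalli, P.~Jain, and S.~Sanghavi. Tighter low-rank approximation via sampling the leveraged element. In \emph{SODA}, 2015.
\bibitem{BKKS} V.~Braverman, R.~Krauthgamer, A.~Krishnan, and S.~Sapir. Near-optimal entrywise sampling of numerically sparse matrices. In \emph{COLT}, 2021.
\bibitem{BO} V.~Braverman and R.~Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. In \emph{APPROX-RANDOM}, 2013.
\bibitem{CW} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.
\bibitem{CL} E.~Cohen and D.~D. Lewis. Approximating matrix multiplication for pattern recognition tasks. \emph{J. Algorithms}, 30(2), 1999.
\bibitem{CNW} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.
\bibitem{Daliri} M.~Daliri, J.~Freire, D.~Li, and C.~Musco. Matrix product sketching via coordinated sampling. arXiv:2501.17836, 2025.
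\bibitem{DK} J.~Dark and C.~Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. In \emph{CCC}, 2020.
\bibitem{EV} C.~Estan and G.~Varghese. New directions in traffic measurement and accounting. In \emph{SIGCOMM}, 2002.
\bibitem{GM} P.~B. Gibbons and Y.~Matias. New sampling-based summary statistics for improving approximate query answers. In \emph{SIGMOD}, 1998.
\bibitem{GS} N.~Gupta and A.~Sidford. Exploiting numerical sparsity for efficient learning: faster eigenvector computation and regression. In \emph{NeurIPS}, 2018.
\bibitem{IW} P.~Indyk and D.~P. Woodruff. Optimal approximations of the frequency moments of data streams. In \emph{STOC}, 2005.
\bibitem{KW} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. In \emph{NeurIPS}, 2023.
\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 8(1), 1999.
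\bibitem{Lepski} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35(3), 1991.
\bibitem{Luo} L.~Luo, C.~Chen, G.~Xie, and H.~Ye. Revisiting co-occurring directions: sharper analysis and efficient algorithm for sparse matrices. In \emph{AAAI}, 2021.
\bibitem{MZ} A.~Magen and A.~Zouzias. Low rank matrix-valued Chernoff bounds and approximate matrix multiplication. In \emph{SODA}, 2011.
\bibitem{Minsker} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 46(6A), 2018.
\bibitem{COD} Y.~Mroueh, E.~Marcheret, and V.~Goel. Co-occurring directions sketching for approximate matrix multiply. In \emph{AISTATS}, 2017.
\bibitem{MM} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In \emph{NIPS}, 2015.
\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63(5), 2015.
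\bibitem{RRZ} J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4), 2012.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WBSD} S.~Wu, S.~Bhojanapalli, S.~Sanghavi, and A.~G. Dimakis. Single pass PCA of matrix products. In \emph{NIPS}, 2016. arXiv:1610.06656.
\bibitem{ZC} R.~B. Zadeh and G.~Carlsson. Dimension independent matrix square using MapReduce. arXiv:1304.1467, 2013.
\end{thebibliography}

\appendix
\section{Choice of thresholds and the second pass}

\subsection{Choice of thresholds}\label{app:param}
{\bf The thresholds $\gamma$ and $\delta$.}
Let $S_A=L_A$ under Rule I and $S_A=\max\{L_A,\sqrt{\bar r}\|A\|_F\}$ under Rule II. We need
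\begin{equation}\label{valid}
\gamma_A\le\delta_A,\qquad \|A\|_F\le\sqrt m\,\gamma_A\le2\|A\|_F,\qquad S_A\le\sqrt m\,\delta_A\le4S_A,
\end{equation}
and the same for $B$. Since $1\le\|A\|_F\le S_A\le N^{5/2}$ and $1\le m\le N^2$, such thresholds lie in $[N^{-1},N^3]$.

For each matrix, we run one copy of line~2 of Algorithm~\ref{alg:main} for every pair $\gamma\le\delta$ of powers of two in this range. A copy is abandoned if it exceeds $Cm\Lambda$ words. The total memory is thus $O(m\Lambda^3)$ words.

In the same pass we compute $\|A\|_F^2$ exactly. We also apply the sketch of Alon, Matias and Szegedy~\cite{AMS} to the vector $(\|a_t\|_1)_t$, which each entry increments by its absolute value. With $O(1)$ words and probability $0.99$, this gives a number in $[L_A,2L_A]$, and hence a number $\widetilde S\in[S_A,2S_A]$. After the pass we round $\|A\|_F/\sqrt m$ and $\widetilde S/\sqrt m$ up to powers of two and keep the corresponding copy. Its thresholds satisfy Eq.~(\ref{valid}).

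{\bf The threshold $\tau$.}
We use Lepski's method~\cite{Lepski}. Let $\mathcal T$ be the set of powers of two in $[N^{-1},N^7]$, and let $\kappa=250(J+1)\Lambda$. For all $\tau\le\tau'$ in $\mathcal T$, we compute a number $e(\tau,\tau')$ with
\[
\tfrac12\|\Mh_\tau-\Mh_{\tau'}\|\le e(\tau,\tau')\le\|\Mh_\tau-\Mh_{\tau'}\| .
\]
With $O(\Lambda)$ steps of the power method per pair, all these bounds hold with probability $0.99$. We output $\Mh_\tau$ for the least $\tau\in\mathcal T$ such that $e(\tau,\tau')\le2\kappa\tau'$ for all $\tau'\ge\tau$ in $\mathcal T$.

\subsection{The second pass}\label{app:second}
The first pass is that of \algo with Rule I. Put $\bar a_{t,-1}=0$ and $\bar b_{t,-1}=0$. For $0\le j\le J$, let $P_j$ and $Q_j$ be the matrices whose $t$-th rows are
\[
2^j\,\ind[h(t)\ge j]\,(\bar a_{t,j}-\bar a_{t,j-1})^T
\quad\text{and}\quad
2^j\,\ind[h(t)\ge j]\,(\bar b_{t,j}-\bar b_{t,j-1})^T,
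\]
and let $D=\sum_t\sum_{j=0}^{h(t)}2^j(\bar a_{t,j}\bar b_{t,j}^T-\bar a_{t,j-1}\bar b_{t,j-1}^T)$. All of these are known after the first pass. The second pass approximates
\begin{equation}\label{Mstar}
M^*=\sum_{j=0}^J\big(A^TQ_j+P_j^TB\big)-D .
\end{equation}
We describe the treatment of $A^TQ_j$. That of $P_j^TB$ is symmetric.

Let $\rho_t$ be the norm of the $t$-th row of $Q_j$, rounded up to an integer. As $Q_j$ is an integer matrix, rounding at most doubles the norm. Rows of $A$ with $\rho_t=0$ are ignored. Fix $\theta>0$. For each remaining row, a counter $c_t$ starts at $0$. For each column, a counter $c'_i$ starts at $\theta$. When $A_{ti}=w$ arrives, we add $|w|$ to $c_t$ and $|w|\rho_t$ to $c'_i$. We then keep the entry, with value $w/q$, with probability
\begin{equation}\label{q2}
q=\min\Big\{1,\ \frac{|w|c_t}{2^{-j}\delta_A^2}+\frac{|w|\rho_tc'_i}{\theta^2}\Big\}.
\end{equation}
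Call the resulting matrix $\widehat A_{j,\theta}$. We do this for every $\theta\in\mathcal T$ and abandon any copy that keeps more than $Cm\Lambda^2$ entries. In Eq.~(\ref{Mstar}) we replace $A^TQ_j$ by $\widehat A_{j,\theta}^TQ_j$ for the least surviving $\theta$. The total memory is $\tO(m+n)$.

\section{Technical Lemmas}
For a finite family $X=(X_t)$ of random matrices of a common size, at most $n\times n$, define
\[
\vv(X)=\max\Big\{\Big\|\sum_t\E X_tX_t^T\Big\|,\ \Big\|\sum_t\E X_t^TX_t\Big\|\Big\}^{1/2}.
\]
Since $\|\sum_t\E X_t^TX_t\|^{1/2}=\sup_{\|u\|=1}(\sum_t\E\|X_tu\|^2)^{1/2}$, the function $\vv$ satisfies the triangle inequality. It does not increase when the matrices are trimmed or centered.

\begin{lemma}[Matrix Bernstein inequality, {\cite[Theorem~1.6]{Tropp}}]\label{bern}
If the $X_t$ are independent, $\E X_t=0$ and $\|X_t\|\le R$, then for all $u\ge0$,
\[
\Prob\Big[\Big\|\sum_tX_t\Big\|\ge u\Big]\le2n\exp\Big(\frac{-u^2/2}{\vv(X)^2+Ru/3}\Big).
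\]
\end{lemma}

The next lemma is a variant of Minsker's truncation bound~\cite{Minsker}, with hard trimming and limited independence.

\begin{lemma}\label{trimmed}
Let the $X_t$ be $k$-wise independent, where $k=2\lceil10\Lambda\rceil$, and let $\tau\ge\vv(X)$ be positive. With probability at least $1-N^{-10}$,
\[
\Big\|\sum_t\trim_\tau(X_t)-\sum_t\E X_t\Big\|\le250\Lambda\tau .
\]
\end{lemma}
\begin{proof}
Write $X_t=\sum_is_iu_iv_i^T$ for the SVD and $T_t=\trim_\tau(X_t)$. For unit vectors $x,y$,
\[
|x^T(X_t-T_t)y|\le\frac1\tau\sum_is_i^2|x^Tu_i||v_i^Ty|\le\frac{\|X_t^Tx\|^2+\|X_ty\|^2}{2\tau}.
\]
Taking expectations and summing gives $\|\sum_t\E(X_t-T_t)\|\le\vv(X)^2/\tau\le\tau$.

Let $S=\sum_t(T_t-\E T_t)$. Under full independence, Lemma~\ref{bern} with $R=2\tau$ gives $\Prob[\|S\|\ge u]\le2ne^{-u/(4\tau)}$ for $u\ge\tau$, and this bound is trivial for $u<\tau$. Integrating, we get $\E\|S\|^k\le2n(4\tau)^kk!$, and so
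\[
\E\tr\big((SS^T)^{k/2}\big)\le2n^2(4k\tau)^k .
\]
Each term in the expansion of the trace involves at most $k$ of the matrices. The last bound therefore also holds under $k$-wise independence. By Markov's inequality, $\|S\|\le4ek\tau$ except with probability $2n^2e^{-k}\le N^{-10}$. Finally, $4ek+1\le250\Lambda$.
\end{proof}

\begin{lemma}\label{row}
Run $\hold(\gamma,\delta)$ on a vector $x$. Let $\xi=\hat x-x$ and $H=1+\ln(1+\|x\|_1/\delta)$. Under either rule:
\begin{enumerate}
\item[(a)] $\E\xi\xi^T\preceq2\gamma^2I$.
\item[(b)] $\E\|\xi\|^2\le\delta^2H$, and $\Prob[\|\xi\|^2>2\delta^2(H+u)]\le2e^{-u}$ for all $u\ge0$.
\item[(c)] $\|x-\bar x\|^2\le\|\xi\|^2+\delta^2H$ and $\|\bar x\|\le(1+\|\xi\|/\delta)\|x\|$.
\item[(d)] The expected number of words used is $O(\|x\|^2/\gamma^2+\|x\|_1^2/\delta^2)$.
\item[(e)] If $x$ is an integer vector and $\delta\le1$, then $\hat x=\bar x=x$.
\end{enumerate}
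\end{lemma}
\begin{proof}
Let $y$ be the part of $x$ that arrives before the activating entry, with $y=x$ if there is no such entry. If $\|y\|^2>u\gamma^2$, then every entry of the shortest prefix with squared norm above $u\gamma^2$ failed to activate the run. An entry $w$ fails with probability at most $e^{-w^2/\gamma^2}$. Hence
\begin{equation}\label{prefix}
\Prob[\|y\|^2>u\gamma^2]\le e^{-u},\qquad\E\|y\|^2\le\gamma^2 .
\end{equation}
Condition on the activation time. This fixes the values $c_i$ and $q_i$ of $c$ and $q$ at each coordinate $i$ processed in the active state. Let $F$ be the set of those coordinates with $q_i<1$. Then $\xi=\nu-y$, where $\nu$ is supported on $F$ and has independent centered coordinates. In particular $\|\xi\|^2=\|\nu\|^2+\|y\|^2$. For $i\in F$,
\[
\E\nu_i^2\le\frac{x_i^2}{q_i}\le\min\Big\{\gamma^2,\ \delta^2\frac{|x_i|}{c_i}\Big\},
\qquad
|\nu_i|\le\frac{|x_i|}{q_i}\le\frac{\delta^2}{c_i}\le\delta .
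\]
The inequalities $|x_i|/c_i\le\ln c_i-\ln(c_i-|x_i|)$ telescope over the active coordinates, so
\begin{equation}\label{harm}
\sum_{i\in F}x_i^2/q_i\le\delta^2(H-1).
\end{equation}

(a) The conditional expectation of $\xi\xi^T$ is $yy^T+\mathrm{diag}(\E\nu_i^2)\preceq(\|y\|^2+\gamma^2)I$. Now use Eq.~(\ref{prefix}).

(b) The first claim follows from Eqs.~(\ref{prefix}) and~(\ref{harm}) and $\gamma\le\delta$. Since $e^v\le1+2v$ on $[0,1]$, conditionally we have $\E e^{\|\nu\|^2/\delta^2}\le e^{2H}$. Thus $\Prob[\|\nu\|^2>\delta^2(2H+u)]\le e^{-u}$. Combine this with Eq.~(\ref{prefix}).

(c) Under Rule I, $\|x-\bar x\|^2=\|y\|^2+\sum_{i\in F}x_i^2\le\|\xi\|^2+\delta^2H$, and $\|\bar x\|\le\|x\|$. Under Rule II there are two cases. If the final $z$ is at least $\delta^2$, then $\bar x=x+\xi$ and $\|x\|\ge\delta$. Otherwise $\bar x=0$ and $\|x\|^2\le\|y\|^2+\delta^2$. Both claims hold in each case.

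(d) The run becomes active with probability at most $\|x\|^2/\gamma^2$. It then uses $O(1)$ words for its counters and $O(1)$ words per stored entry. Given the activation time, the expected number of stored entries is at most
\[
\frac{\|x\|^2}{\gamma^2}+\frac{\|x\|_1(\delta+\|x\|_1)}{\delta^2}\le\frac{\|x\|^2}{\gamma^2}+1+\frac{2\|x\|_1^2}{\delta^2}.
\]
The constant terms are paid only upon activation, which gives the claim.

(e) Every nonzero entry has $|w|\ge1\ge\delta\ge\gamma$. So the first entry activates the run, every $q$ equals $1$, and $z\ge\delta^2$ unless $x=0$.
\end{proof}

\section{Proofs}\label{proofs}

\subsection{Proof overview}
We condition on the two norm sketches of Appendix~\ref{app:param}, which are independent of all other randomness. With probability at least $0.98$ they select thresholds satisfying Eq.~(\ref{valid}), and we assume this from now on.

For the analysis, imagine that the selected copies are never abandoned and that \hold is run for all pairs $(t,j)$, including those with $j>h(t)$. These runs are independent of one another and of $h$. In all of them $H\lesssim\Lambda$. Define
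\[
\xi_{t,j}=\hat a_{t,j}-a_t,\qquad\zeta_{t,j}=\hat b_{t,j}-b_t,\qquad R_{t,j}=(a_t-\bar a_{t,j})(b_t-\bar b_{t,j})^T .
\]
Expanding Eq.~(\ref{Y}) gives
\begin{equation}\label{Eid}
E_{t,j}:=Y_{t,j}-a_tb_t^T=\xi_{t,j}\bar b_{t,j}^T+\bar a_{t,j}\zeta_{t,j}^T-R_{t,j}.
\end{equation}
The product $\xi_{t,j}\zeta_{t,j}^T$ does not appear, and this is the purpose of the proxies.

Let $(\alpha,\beta)=(\an{A},\an{B})$ under Rule I and $(\alpha,\beta)=(\|A\|,\|B\|)$ under Rule II. In both cases $\|A\|\le\alpha\le\|A\|_F$ and $\|B\|\le\beta\le\|B\|_F$. Put
\[
\Delta_0=\delta_A\beta+\alpha\delta_B,\qquad\Delta=\Delta_0+\gamma_A\|B\|_F+\|A\|_F\gamma_B .
\]
Let $\mathcal G$ be the event that, for all $t$ and $j$,
\begin{equation}\label{good}
\|\xi_{t,j}\|^2,\ \|a_t-\bar a_{t,j}\|^2\le C\Lambda2^{-j}\delta_A^2
\quad\text{and}\quad
\|\zeta_{t,j}\|^2,\ \|b_t-\bar b_{t,j}\|^2\le C\Lambda2^{-j}\delta_B^2 .
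\end{equation}
This event does not depend on $h$. Lemma~\ref{row}(b) with $u=12\Lambda$, Lemma~\ref{row}(c) and a union bound give $\Prob[\mathcal G]\ge1-N^{-10}$.

Theorem~\ref{main} follows from two lemmas. A dot in a subscript denotes the family indexed by $t$.

\begin{lemma}[Variance decay]\label{decay}
For $0\le j\le J$, we have $\vv(R_{\cdot,j})^2\lesssim\Lambda2^{-j}\Delta_0^2$ and $\vv(E_{\cdot,j})^2\lesssim\Lambda2^{-j}\Delta^2$.
\end{lemma}

\begin{lemma}[Fixed threshold]\label{fixed}
Let $\tau^*=C\Lambda\Delta$ for a sufficiently large $C$. For each fixed $\tau\ge\tau^*$, with probability at least $1-N^{-9}$, we have $\|\Mh_\tau-A^TB\|\le\kappa\tau$.
\end{lemma}

\subsection{Proof of Lemma~\ref{decay}}
Fix $j$ and drop it from the subscripts. We first claim that
\begin{equation}\label{proxy}
\Big\|\sum_t\E\bar a_t\bar a_t^T\Big\|\le18\alpha^2,\qquad
\Big\|\sum_t\E(a_t-\bar a_t)(a_t-\bar a_t)^T\Big\|\le38\alpha^2 ,
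\end{equation}
and likewise for $B$. Under Rule I, the matrix with rows $\bar a_t^T$ is $A$ with some entries set to zero. Its norm is therefore at most $\an{A}=\alpha$. Under Rule II, $\bar a_t$ is either $0$ or $a_t+\xi_t$, and it can be nonzero only if $\|a_t\|^2\ge2^{-j}\delta_A^2$. There are at most $2^j\|A\|_F^2/\delta_A^2$ such rows. For each of them, $\bar a_t\bar a_t^T\preceq2a_ta_t^T+2\xi_t\xi_t^T$. By Lemma~\ref{row}(a) and Eq.~(\ref{valid}),
\[
\Big\|\sum_t\E\bar a_t\bar a_t^T\Big\|\le2\|A\|^2+\frac{4\gamma_A^2}{\delta_A^2}\|A\|_F^2\le2\|A\|^2+\frac{16\|A\|_F^2}{\bar r}\le18\|A\|^2 .
\]
This proves the first bound in Eq.~(\ref{proxy}). The second follows from $(a-\bar a)(a-\bar a)^T\preceq2aa^T+2\bar a\bar a^T$.

Next, Lemma~\ref{row}(a)--(c) gives, for every $t$,
\[
\E\xi_t\xi_t^T\preceq2\cdot2^{-j}\gamma_A^2I,\qquad
\E\|\xi_t\|^2,\ \E\|a_t-\bar a_t\|^2\lesssim\Lambda2^{-j}\delta_A^2,\qquad
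\E\|\bar a_t\|^2\lesssim\Lambda\|a_t\|^2,
\]
and likewise for $B$. If $f$ and $g$ are independent random vectors, then $\E(fg^T)(fg^T)^T=\E\|g\|^2\,\E ff^T$. The runs on $a_t$ and $b_t$ are independent, so this applies to each term of Eq.~(\ref{Eid}). For the family $\xi_t\bar b_t^T$, the two second moments are
\[
\Big\|\sum_t\E\|\bar b_t\|^2\,\E\xi_t\xi_t^T\Big\|\lesssim\Lambda2^{-j}\gamma_A^2\|B\|_F^2,\qquad
\Big\|\sum_t\E\|\xi_t\|^2\,\E\bar b_t\bar b_t^T\Big\|\lesssim\Lambda2^{-j}\delta_A^2\beta^2 .
\]
The family $\bar a_t\zeta_t^T$ is symmetric. In the same way, Eq.~(\ref{proxy}) gives
\[
\Big\|\sum_t\E R_tR_t^T\Big\|\lesssim\Lambda2^{-j}\delta_B^2\alpha^2,\qquad
\Big\|\sum_t\E R_t^TR_t\Big\|\lesssim\Lambda2^{-j}\delta_A^2\beta^2 .
\]
The triangle inequality for $\vv$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{fixed}}
Since $\delta_A,\delta_B\le N^3\le2^{J/2}$, Lemma~\ref{row}(e) gives $Y_{t,J}=a_tb_t^T$. Also $\E Z_{t,j}=\E Y_{t,j}-\E Y_{t,j-1}$. Hence $A^TB=\sum_t\E Y_{t,0}+\sum_{j\ge1}\sum_t\E Z_{t,j}$, and
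\begin{equation}\label{split}
\Mh_\tau-A^TB=\sum_t(E_{t,0}-\E E_{t,0})+\sum_{j=1}^J\sum_t\big(\trim_\tau(Z_{t,j})-\E Z_{t,j}\big).
\end{equation}

Fix $j\ge1$. The matrix $Z_{t,j}$ depends only on $h(t)$ and the coins of row $t$, so the family $Z_{\cdot,j}$ is $k$-wise independent. By Lemma~\ref{decay},
\[
\vv(Z_{\cdot,j})^2=2^j\vv(E_{\cdot,j}-E_{\cdot,j-1})^2\lesssim\Lambda\Delta^2 .
\]
So $\tau\ge\vv(Z_{\cdot,j})$, and Lemma~\ref{trimmed} bounds the $j$-th inner sum in Eq.~(\ref{split}) by $250\Lambda\tau$.

The first sum is not trimmed by the algorithm. On $\mathcal G$, however, Lemma~\ref{row}(c) gives $\|\bar a_{t,0}\|\lesssim\sqrt\Lambda\,\alpha$ and $\|\bar b_{t,0}\|,\|b_t-\bar b_{t,0}\|\lesssim\sqrt\Lambda\,\beta$. By Eqs.~(\ref{Eid}) and~(\ref{good}), we get $\|E_{t,0}\|\lesssim\Lambda\Delta_0$. Thus $\trim_\tau(E_{t,0})=E_{t,0}$ for all $t$ on $\mathcal G$. Since $\tau\ge\vv(E_{\cdot,0})$, Lemma~\ref{trimmed} bounds this sum by $250\Lambda\tau$ as well.

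The $J+1$ bounds add up to $\kappa\tau$. The failure probability is at most $(J+2)N^{-10}\le N^{-9}$.\qed

\subsection{Proof of Theorem~\ref{main}}
The memory bound holds by construction. By Lemma~\ref{row}(d) and Eq.~(\ref{valid}), the expected size of the selected copy for $A$ is at most a constant times
\[
\sum_{j=0}^J2^{-j}\sum_t\Big(\frac{\|a_t\|^2}{2^{-j}\gamma_A^2}+\frac{\|a_t\|_1^2}{2^{-j}\delta_A^2}\Big)\le2(J+1)m .
\]
The size of a copy only grows. By Markov's inequality, each of the two selected copies is abandoned with probability at most $0.01$.

We have $N^{-1}\le\Delta\le4N^5$, so $\mathcal T$ contains a value $\tau_0\in[\tau^*,2\tau^*]$. With probability at least $1-N^{-8}$, the conclusion of Lemma~\ref{fixed} holds for all $\tau\ge\tau_0$ in $\mathcal T$. Then $\|\Mh_{\tau_0}-\Mh_{\tau'}\|\le2\kappa\tau'$ for all $\tau'\ge\tau_0$, so $\tau_0$ passes the test of Appendix~\ref{app:param}. The chosen value $\hat\tau$ is therefore at most $\tau_0$. Its test against $\tau_0$ gives $\|\Mh_{\hat\tau}-\Mh_{\tau_0}\|\le4\kappa\tau_0$. Consequently,
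\[
\|\Mh_{\hat\tau}-A^TB\|\le5\kappa\tau_0\lesssim\Lambda^3\Delta\lesssim\Lambda^3\,\frac{S_A\beta+\alpha S_B+\|A\|_F\|B\|_F}{\sqrt m}.
\]
Under Rule I this is Eq.~(\ref{bound1}). Under Rule II it gives Eq.~(\ref{bound2}), because $\|A\|_F\le\sqrt{\bar r}\|A\|$ and $\|B\|_F\le\sqrt{\bar r}\|B\|$. The total failure probability is at most $0.05+N^{-8}$.\qed

\subsection{Proof of Theorem~\ref{twopass}}
We use Rule I. Since $m\ge n$, Eqs.~(\ref{norms}) and~(\ref{valid}) give $\delta_A\le4\alpha$ and $\delta_B\le4\beta$. It suffices to show that the error is $O(\Lambda^4\Delta_0)$.

{\bf The matrix $M^*$ is close to $A^TB$.}
We have $a_t\bar b_{t,j}^T+\bar a_{t,j}b_t^T-\bar a_{t,j}\bar b_{t,j}^T=a_tb_t^T-R_{t,j}$. So Eq.~(\ref{Mstar}) can be rewritten as
\[
M^*-A^TB=-\sum_tR_{t,0}+\sum_{j=1}^J\sum_t2^j\,\ind[h(t)\ge j]\,(R_{t,j-1}-R_{t,j}).
\]
The right side has mean zero, because $R_{t,J}=0$. By Lemma~\ref{decay}, each of its $J+1$ families of summands has $\vv\lesssim\sqrt\Lambda\,\Delta_0$. On $\mathcal G$, every summand has norm $O(\Lambda\delta_A\delta_B)=O(\Lambda\Delta_0)$. Apply Lemma~\ref{trimmed} to each family with $\tau=C\Lambda\Delta_0$, so that nothing is trimmed on $\mathcal G$. This gives $\|M^*-A^TB\|\lesssim\Lambda^3\Delta_0$ with probability at least $1-N^{-9}$.

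For the rest of the proof, fix $j$ and condition on coins for \hold such that $\mathcal G$ holds. The function $h$ is still random. Let $b'_t=\bar b_{t,j}-\bar b_{t,j-1}$. Then $|b'_t|\le|b_t|$ entrywise. For $j\ge1$, Eq.~(\ref{good}) also gives $\|b'_t\|^2\lesssim\Lambda2^{-j}\delta_B^2$.

{\bf Bounding $\|Q_j\|$.}
Entrywise domination gives $\|Q_0\|\le\beta$. For $j\ge1$, write $Q_j^TQ_j=\sum_tX_t$ with $X_t=4^j\,\ind[h(t)\ge j]\,b'_t(b'_t)^T$. Then $\|\sum_t\E X_t\|\le2^j\beta^2$ and $\|X_t\|\le\tau:=C\Lambda2^j\beta^2$. The $X_t$ are positive semidefinite, so $\vv(X)^2\le\tau2^j\beta^2\le\tau^2$. By Lemma~\ref{trimmed}, with probability at least $1-N^{-10}$,
\begin{equation}\label{Qnorm}
\|Q_j\|\lesssim\Lambda2^{j/2}\beta .
\end{equation}

{\bf Bounding the sampling error.}
Fix $h$ and $\theta\in\mathcal T$. Then $(\widehat A_{j,\theta}-A)^TQ_j=\sum\nu_{ti}e_iQ_j^t$, where $Q_j^t$ is the $t$-th row of $Q_j$ and the $\nu_{ti}$ are independent and centered. The sum is over the entries $w=A_{ti}\ne0$ with $\rho_t>0$ and $q<1$. For these, $|\nu_{ti}|\le|w|/q$ and $\E\nu_{ti}^2\le w^2/q$. By Eq.~(\ref{q2}), each summand has norm at most $|w|\rho_t/q\le\theta^2/c'_i\le\theta$. Evaluating the counters at the arrival of each entry and telescoping as in Eq.~(\ref{harm}), we get
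\[
\sum_t\rho_t^2\,\E\nu_{ti}^2\le\theta^2\sum_t\frac{|A_{ti}|\rho_t}{c'_i}\lesssim\Lambda\theta^2,\qquad
\sum_i\E\nu_{ti}^2\le2^{-j}\delta_A^2\sum_i\frac{|A_{ti}|}{c_t}\lesssim\Lambda2^{-j}\delta_A^2 .
\]
In the last sum, the first entry of the row contributes $1$, and $c_t\ge1$ afterwards. The two second moments of the family are thus $O(\Lambda\theta^2)$ and $O(\Lambda2^{-j}\delta_A^2\|Q_j\|^2)$. Apply Lemma~\ref{trimmed} with $\tau=C\sqrt\Lambda(\theta+2^{-j/2}\delta_A\|Q_j\|)$, so that again nothing is trimmed. Together with Eq.~(\ref{Qnorm}), this gives
\begin{equation}\label{sparse}
\|(\widehat A_{j,\theta}-A)^TQ_j\|\lesssim\Lambda^{3/2}(\theta+\Lambda\delta_A\beta).
\end{equation}
By a union bound, this holds for all $j$ and $\theta$ with probability at least $1-N^{-9}$.

{\bf A small $\theta$ survives.}
Let $g=|A|^T\rho$. For fixed $h$, Eq.~(\ref{q2}) shows that the expected number of kept entries is at most
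\[
\sum_{t:h(t)\ge j}\frac{\|a_t\|_1^2}{2^{-j}\delta_A^2}+\sum_i\frac{g_i(\theta+g_i)}{\theta^2}.
\]
The first sum has mean at most $m$ over $h$. The second is at most $n+2\|g\|^2/\theta^2$. The numbers $\|Q_j^t\|=2^j\,\ind[h(t)\ge j]\,\|b'_t\|$ are pairwise independent. They have mean at most $\|b_t\|$ and variance $O(\Lambda\delta_B^2)$; for $j=0$ the variance is zero. Since $\rho_t\le2\|Q_j^t\|$,
\[
\E\|g\|^2\le4\alpha^2\|B\|_F^2+4\sum_t\|a_t\|^2\Var\|Q_j^t\|\lesssim\Lambda m\,\alpha^2\delta_B^2 .
\]
Here we used $\|B\|_F^2\le m\delta_B^2$ and $\|A\|_F^2\le n\alpha^2\le m\alpha^2$. The set $\mathcal T$ contains a value $\theta\in[\alpha\delta_B,2\alpha\delta_B]$, and its copy keeps $O(m\Lambda)$ entries in expectation. By Markov's inequality, it is abandoned with probability at most $1/(200(J+1))$.

If that copy survives, the selected $\theta$ is at most $2\alpha\delta_B$, and the right side of Eq.~(\ref{sparse}) is $O(\Lambda^{5/2}\Delta_0)$. The same holds for $P_j^TB$. Summing the $2(J+1)$ errors and adding $\|M^*-A^TB\|$ gives $O(\Lambda^{7/2}\Delta_0)$. Including the first pass, the failure probability is at most $0.05+N^{-8}$.\qed

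\subsection{Proof of Theorem~\ref{lower}}
We reduce from the Index problem. Alice holds a uniformly random string $x$ of $M$ bits, and Bob holds an independent uniformly random position. If Bob guesses that bit with probability $3/4$ after one message from Alice, then the message has $\Omega(M)$ bits, even with public randomness~\cite{KNR}. In each reduction Alice streams her part of the input and sends the memory state.

Let $K=\lfloor c/\eps^2\rfloor\ge1$ for a small absolute constant $c$. We pad all matrices with zero rows and columns as needed, and give the zero matrix stable rank $0$. We use the following observation throughout. If Bob knows a vector of $\ell$ bits up to squared Euclidean error $\ell/100$, then rounding recovers at least $96\%$ of them. Suppose this happens with probability at least $0.89$, and his position within the vector is uniform and independent of the stream. Then he succeeds with probability at least $0.89\cdot0.96>3/4$.

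{\bf Part (i), the term $R_AR_B/\eps^2$.}
Index the rows and the bits of $x$ by $(i,u,j)\in[R_A]\times[K]\times[R_B]$. Alice puts $x_{iuj}$ in row $(i,u,j)$ and column $i$ of $A$. The columns have disjoint supports, so $\|A\|^2\le KR_B$. Also $r_A\le\mathrm{rank}(A)\le R_A$. Bob, holding $(i,u,j)$, puts a one in row $(i,u,j')$ and column $j'$ of $B$ for every $j'\in[R_B]$. Then $\|B\|=1$ and $r_B=R_B$. Row $i$ of $A^TB$ is $(x_{iuj'})_{j'}$, and all other rows are zero. Bob learns this row up to squared error $\eps^2KR_B\le cR_B$. The stream does not depend on $j$, so the memory is $\Omega(KR_AR_B)$.

{\bf Part (i), the term $n/\eps^2$.}
Alice arranges $x$ as a $K\times n$ matrix and appends $K$ all-ones rows. Then $Kn\le\|A\|^2\le\|A\|_F^2\le2Kn$, so $r_A\le2$. Bob, holding $(t,i)$, streams $B=e_t$. He learns $A^TB=a_t$ up to squared error $2cn$. The memory is therefore $\Omega(Kn)$.

{\bf Part (ii), deletions.}
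Let $M=Kn(R_A-2)$. With public randomness, the players choose independent uniform columns $\pi(1),\dots,\pi(M)\in[n]$. They define $X\in\{0,1\}^{M\times n}$ by $X_{s,\pi(s)}=x_s$, filling all other positions with public random bits. Alice inserts the nonzero entries of $X$. Bob, holding $t\in[M]$, deletes all the public ones outside row $t$. He then appends $K$ all-ones rows and streams $B=e_t$.

The final matrix has $\|A\|_F^2\le M+n+Kn\le KnR_A$ and $\|A\|^2\ge Kn$, so $r_A\le R_A$. Let $\lambda_i$ be the number of $s$ with $\pi(s)=i$. The rows of $X$ other than $t$ now have at most one nonzero each. Their Gram matrix is diagonal, with entries at most $\lambda_i$. We have $\E\sum_i(\lambda_i-M/n)^2\le M\le Kn^2$. So with probability at least $0.99$,
\[
\|A\|^2\le\max_i\lambda_i+n+Kn\le M/n+10\sqrt M+n+Kn\le13Kn .
\]
Bob then learns row $t$ of $X$ up to squared error $13cn$.

The matrix $X$ is uniform and independent of $\pi$. The stream is a function of $X$, $t$ and $(\pi(s))_{s\ne t}$. Hence $\pi(t)$ is uniform and independent of the stream, and Bob recovers $x_t=X_{t,\pi(t)}$ with probability above $3/4$. The memory is $\Omega(M)=\Omega(nR_A/\eps^2)$.

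{\bf Part (ii), signs.}
This case is routine and is included for comparison. Alice encodes $x$ as a sign matrix $X$ with $K(R_A-1)$ rows and $n$ columns, and appends $K$ all-ones rows. Then $r_A\le R_A$. With probability $0.99$, a random $p\times n$ sign matrix has norm $O(\sqrt p+\sqrt n)$~\cite[Theorem~4.4.5]{Ver}, so $\|A\|^2=O(Kn)$. With $B=e_t$, Bob learns row $t$ up to squared error $O(cn)$. The memory is $\Omega(KnR_A)$.

{\bf Part (iii).}
Here $K\le n$. Alice arranges $x$ into a block diagonal matrix $A$ with $\lfloor n/K\rfloor$ blocks of size $K\times K$, takes $B=I_n$, and runs all the passes herself. Since $\|A\|\le K$, the final state gives every row of every block up to squared error $\eps^2K^2\le cK$. The state therefore has $\Omega(nK)$ bits.\qed

\section{Related work}\label{sec:related}
{\bf Approximate matrix multiplication and PCA of products:}
Spectral bounds in terms of stable rank were obtained by Magen and Zouzias~\cite{MZ} and sharpened for linear sketches in~\cite{CNW}. Low rank approximation of $A^TB$ was studied with two passes in~\cite{LELA} and with one pass in~\cite{WBSD}. Co-occurring directions~\cite{COD,Luo} uses $O(n\sqrt{r_Ar_B}/\eps)$ words, but it requires $a_t$ and $b_t$ to arrive together. For signed matrices, Kacham and Woodruff~\cite{KW} show that spectral low rank approximation from $n^{2-\Omega(1)}$ linear measurements needs $\Omega(\log n/\log\log n)$ adaptive rounds. This contrasts with Theorem~\ref{twopass}.

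{\bf Sampling for sparse and nonnegative matrices:}
Cohen and Lewis~\cite{CL} and Zadeh and Carlsson~\cite{ZC} exploit nonnegativity when sampling a product, given access to whole rows. Two other works are closest to ours.

Daliri, Freire, Li and Musco~\cite{Daliri} show that coordinated row sampling improves on linear sketches for sparse matrices. Their guarantee is in Frobenius norm, and they use the norm of a row to decide whether to store it.

Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS}, building on~\cite{AKL,GS}, sample an entry in proportion to its magnitude times the $\ell_1$ norm of its row or column. The quantity $L_A$ appears in their analysis. The $\ell_1$ terms in Algorithm~\ref{alg:hold} and Eq.~(\ref{q2}) are running versions of their probabilities. Their size bound involves the numerical sparsity of the columns, which can be as large as $d$.

{\bf Tools:}
Sample-and-hold is due to Gibbons and Matias~\cite{GM} and to Estan and Varghese~\cite{EV}. Subsampling at geometric rates and telescoping across the levels appear in streaming algorithms~\cite{IW,BO} and in unbiased Monte Carlo estimation~\cite{RG}. Eq.~(\ref{Y}) has the form of a doubly robust estimator~\cite{RRZ}. Spectral truncation combined with Lepski's method is used by Minsker~\cite{Minsker}. Reductions from Index to matrix products go back to Clarkson and Woodruff~\cite{CW}. The device of hiding Alice's bits among public bits that Bob later deletes is that of Dark and Konrad~\cite{DK}. The new ingredients here are the row summary with separate thresholds for total and directional error, its use with proxies to obtain Lemma~\ref{decay}, and the resulting tight memory bounds.

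\end{document}
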